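# The Cost of Smoothing Adversarial Losses: Nearly Tight Norm Bounds for the $\mathcal H$-Consistency of Shallow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The smooth adversarial sum loss, which underlies the PSAL algorithm, adds to a clean loss the oscillation of the scores over the perturbation set. We determine how large a one-hidden-layer ReLU network with unnormalized scores must be before minimizing this loss yields a robust classifier. We consider $\ell_\infty$ perturbations of radius $\gamma$ and a fixed number $c$ of classes. The distributions are supported on $\mathrm{poly}(d)$ points of a sufficiently large cube of side $O(\gamma)$ in $\mathbb R^d$, with classes at distance at least $2s\gamma$. For every fixed non-integer $s>1$, the path norm required in the worst case is
$$\exp\big(\widetilde\Theta(d^{1/(2\lfloor s\rfloor)})\big).$$
The lower bound uses at most $d$ points, which $d$ neurons classify robustly with unit margin. Yet, for all norm budgets from $O(d)$ up to the lower bound, every near-minimizer of the smooth loss has robust error bounded away from zero. For convex differentiable auxiliary functions, that error can be forced arbitrarily close to $1-1/c$ or above. On the same distributions, TRADES is consistent at norm $O(d\log d)$.

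## 1 INTRODUCTION

A robust classifier must keep its prediction unchanged near each input. Many training methods ask for more, namely that the scores behind the prediction barely change. This stronger requirement is convenient, since it can be added as a penalty to an ordinary loss. But the model must have enough capacity to meet it.

Awasthi et al. (2023) derived such penalties systematically and called the resulting objectives *smooth adversarial losses*. They proved an $\mathcal H$-consistency bound for a supremum-based sum loss, and deduced a bound on the robust error in terms of the smooth loss. They interpret this as a consistency guarantee for their algorithm, PSAL, on realizable problems. They also give a realizable linear problem on which a smooth loss is consistent and TRADES (Zhang et al., 2019) is not.

Their bound, however, involves the value of the smooth risk rather than its excess over the best in the class. Can it be improved to a consistency guarantee on realizable problems? If that fails for small networks, is it enough to enlarge them polynomially, or to assume well-separated classes?

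We answer these questions for one-hidden-layer networks. Polynomial enlargement does not suffice at any fixed separation. The logarithm of the required norm is a power of the dimension, and that power drops in steps. It is $1/2$ when the classes are between $2\gamma$ and $4\gamma$ apart, $1/4$ between $4\gamma$ and $6\gamma$, $1/6$ between $6\gamma$ and $8\gamma$, and so on. Our lower and upper bounds agree up to logarithmic factors in the exponent.

Several negative results are known for adversarial surrogates. Awasthi et al. (2021) give such results for restricted hypothesis sets. The counterexamples of Meunier et al. (2022) and Frank and Niles-Weed (2023) for unrestricted sets use classes whose neighborhoods overlap. In standard classification, Long and Servedio (2013) showed that a consistent loss can fail on realizable problems, and Zhang and Agarwal (2020) restored consistency by changing the class of scoring functions. We quantify how much the scoring class must grow for the smooth loss.

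Our lower bound is related to depth separations (Eldan and Shamir, 2016; Daniely, 2017; Safran et al., 2024; Parkinson et al., 2024). The closest in spirit is that of Safran and Shamir (2017), who showed that shallow networks cannot efficiently approximate the indicator of a ball. These results concern the approximation of a prescribed function. We must control the classification error of all near-minimizers of a loss, on a small sample, at any separation. Lower bounds for robust fitting (Li et al., 2022; Egosi et al., 2025) address a different obstacle, since robust fitting is easy in our example.

Section 2 fixes the notation and Section 3 constructs the hard distributions. Section 4 gives the lower bound and Section 5 the matching guarantee. Section 6 compares the smooth loss with TRADES. Proofs are in the appendices.

## 2 PRELIMINARIES

We measure inputs in units of $\gamma$, so the perturbation set is $B(x)=\{x':\|x'-x\|_\infty\le1\}$. There are $c\ge2$ labels. A hypothesis is a map $h\colon\mathbb R^d\to\mathbb R^c$, with margin $\rho_h(x,y)=h_y(x)-\max_{y'\ne y}h_{y'}(x)$. The target loss is
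$$\ell_\gamma(h,x,y)=\sup_{x'\in B(x)}\mathbb 1_{\rho_h(x',y)\le0}.$$
We write $\mathcal R_\ell(h)$ for the expectation of a loss $\ell$, and $\mathcal R^*_{\ell,\mathcal H}$ for its infimum over $\mathcal H$. A loss $\ell$ is *$\mathcal H$-consistent on a distribution* if every minimizing sequence for $\mathcal R_\ell$ in $\mathcal H$ is also minimizing for $\mathcal R_{\ell_\gamma}$.

For $u\in\mathbb R^c$, let $\Delta_y(u)=(u_y-u_{y'})_{y'\ne y}$. The oscillation and the smooth adversarial sum loss are
$$\operatorname{osc}_h(x,y)=\sup_{x'\in B(x)}\|\Delta_y(h(x')-h(x))\|_2,$$
$$\mathsf L(h,x,y)=\sum_{y'\ne y}\Phi\big(h_y(x)-h_{y'}(x)\big)+\nu\operatorname{osc}_h(x,y)^q.$$
Here $\nu>0$ and $q\in\{1,2\}$. Awasthi et al. (2023) analyze $q=1$ and use $q=2$ in their experiments.

Throughout, the auxiliary function $\Phi$ is continuous and non-increasing, with $\Phi(0)>0$ and $\Phi(+\infty)=0$. Examples are the logistic, exponential and hinge losses, and the $\rho$-margin loss $\Phi_\rho(t)=\min\{1,(1-t/\rho)_+\}$. A score difference equal to $t$ at $x$ must move by at least $t_+$ to become non-positive. Therefore
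$$\mathsf L\ge g_0\,\ell_\gamma,\qquad g_0=\inf_t\{\Phi(t)+\nu t_+^q\}>0.\tag{1}$$

A shallow network is a function $f(x)=b_0+\sum_ju_j(w_j\cdot x+b_j)_+$. Its *path norm* is $\sum_j|u_j|\|w_j\|_1$. Let $\mathcal H_N$ consist of the hypotheses whose coordinates are shallow networks of path norm at most $N$. Width and biases are unrestricted. This set is symmetric and contains all constants, so it is also locally $\rho$-consistent for every $\rho$. It thus meets both conditions of Awasthi et al. (2023).

A distribution is *$(s,R)$-separated* if its inputs lie in $[-R,R]^d$ and inputs with different labels are at $\ell_\infty$ distance at least $2s$. Constants may depend on $c,s,R$ and the loss, but never on $d$ or the support size.

## 3 HARD DISTRIBUTIONS

### 3.1 Motivation

Suppose that a class is recognized by having at least one large coordinate. A sum of one ReLU per coordinate detects this robustly. Its value, however, depends on how many coordinates are large, and the adversary can change that number. To have small oscillation, a network must compute a disjunction instead of a sum.

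A single disjunction only handles small separations, since the adversary moves each coordinate by a bounded amount. We obtain larger separations by nesting disjunctions along a tree.

### 3.2 Construction

Fix $s>1$ and let $k=\lfloor s\rfloor$. Choose an integer $a\ge k+2$ with $(k+1)a/(a+k)\ge s$. Set
$$\beta=\frac2{a+k},\qquad m=\lfloor(d/c)^{1/k}\rfloor.$$
Take one complete $m$-ary tree of depth $k$ for each label, with roots at depth zero. Assign a coordinate to each leaf, and set unused coordinates to zero.

Each leaf $u$ of tree $y$ defines a point $z_u$ with label $y$:
$$z_u(l)=\begin{cases}\beta aj+1&\text{if the deepest common ancestor of $u$ and $l$ has depth } j,\\ \beta k-1&\text{if $l$ is in another tree.}\end{cases}$$
In particular, $z_u(u)=\beta ak+1$. Given positive class probabilities $\pi$, the distribution $\mathcal D_\pi$ draws $y$ from $\pi$ and then a uniform point of class $y$.

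There are at most $d$ points. In coordinate $u$, the point $z_u$ exceeds every point of another class by $\beta a(k+1)\ge2s$. Thus $\mathcal D_\pi$ is $(s,2k+1)$-separated. Now consider
$$h^\circ_y(x)=\frac1{\beta k(a-1)}\sum_{l\text{ in tree }y}(x_l-\beta k)_+.\tag{2}$$
This score is at least $1$ on the balls of class $y$ and vanishes on all other balls. Since $\beta k(a-1)\ge1$, we have $h^\circ\in\mathcal H_d$. The problem is therefore realizable, with robust margin $1$, by at most $d$ neurons.

## 4 LIMITS OF $\mathcal H$-CONSISTENCY FOR SMOOTH ADVERSARIAL LOSSES

If all the balls had a common point, the score vector $v$ at that point would constrain every margin and every oscillation. The first theorem shows that shallow networks with bounded oscillation obey almost the same constraints, although the classes are separated.

**Theorem 1 (Separated classes behave as if they overlapped).** *Fix $c$, $s>1$ and $\varepsilon,\tau,M>0$, and let $k=\lfloor s\rfloor$. There is $\alpha>0$ such that the following holds for all large $d$. For every $h\in\mathcal H_N$ with $N\le\exp(\alpha d^{1/(2k)})$, there is $v\in\mathbb R^c$ such that, in each class $y$, all but an $\varepsilon$ fraction of the points $z$ satisfy either $\operatorname{osc}_h(z,y)>M$ or both*
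$$\inf_{x\in B(z)}\rho_h(x,y)\le v_y-\max_{y'\ne y}v_{y'}+\tau,\tag{3}$$
$$\|\Delta_y(h(z)-v)\|_2\le\operatorname{osc}_h(z,y)+\tau.\tag{4}$$

The proof, in Appendix A, works for any Lipschitz activation. We average the network over a family of product measures with a fixed mean. The average remains bounded for complex values of the parameter, so it is close to a polynomial of degree $O(\log N)$. Markov's polynomial inequality then gives a square-root bound, as in the analysis of OR by Nisan and Szegedy (1994). This step is an analogue of the bound of Razborov (2003) for disjointness. The additional difficulty is that the loss gives no control between the balls, where the intermediate levels of the tree lie.

**Theorem 2 (Negative result: realizable case).** *Fix $c$, $s>1$ and the loss $\mathsf L$, and let $k=\lfloor s\rfloor$. There are $\pi$ and constants $e_0,\eta,\alpha,C>0$ such that, for all large $d$ and all*
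$$Cd\le N\le\exp(\alpha d^{1/(2k)}),$$
*the distribution $\mathcal D_\pi$ has $\mathcal R^*_{\ell_\gamma,\mathcal H_N}=0$, while every $h\in\mathcal H_N$ satisfies*
$$\mathcal R_{\mathsf L}(h)-\mathcal R^*_{\mathsf L,\mathcal H_N}\le\eta\quad\Longrightarrow\quad\mathcal R_{\ell_\gamma}(h)\ge e_0.$$
*For any fixed $\varepsilon\in(0,1-1/c)$, one can take $e_0=1-1/c-\varepsilon$ in either of the following cases:*

*(a) $\Phi$ is convex and differentiable;*

*(b) $\Phi=\Phi_\rho$, $q=1$ and $\nu\ge\sqrt{c-1}/\rho$.*

See Appendix B for the proof. Case (a) covers the logistic and exponential versions of PSAL with any fixed penalty weight. The prior can be chosen rational, so the theorem also applies to the empirical objective on a sample of size $O(d)$.

Theorem 2 does not contradict Corollary 2 of Awasthi et al. (2023). Once $\mathcal H_N$ contains $\rho h^\circ$, the best-in-class errors and minimizability gaps in that corollary vanish, and it reads $\mathcal R_{\ell_\gamma}(h)\le\mathcal R_{\mathsf L}(h)$. Theorem 2 shows that the right side cannot be replaced by any function of the excess smooth risk that tends to zero with it.

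## 5 A MATCHING GUARANTEE

We now show that no bounded, separated distribution with polynomial support is substantially harder.

**Theorem 3 (Guarantee for large norms).** *Fix $c$, $R$, the loss $\mathsf L$, an integer $k\ge1$ and $s>k$. There is a constant $C$ with the following property. Let $\varepsilon\in(0,1/2)$, and let $A\ge1$ satisfy $(c-1)\Phi(A)\le\varepsilon/2$. Consider an $(s,R)$-separated distribution on $n\ge2$ points. If*
$$\log N\ge C\,d^{1/(2k)}\log^8(ndA/\varepsilon),$$
*then $\mathcal R^*_{\mathsf L,\mathcal H_N}\le\varepsilon$. Consequently, every $h\in\mathcal H_N$ satisfies*
$$\mathcal R_{\ell_\gamma}(h)\le\frac{\mathcal R_{\mathsf L}(h)-\mathcal R^*_{\mathsf L,\mathcal H_N}+\varepsilon}{g_0}.\tag{5}$$

If every support point has probability greater than $\varepsilon/g_0$, then (5) gives exact $\mathcal H_N$-consistency on that distribution.

Appendix C proves the theorem by approximating each class indicator with a low-degree polynomial in coordinate thresholds. The polynomial progressively discards the data points whose balls cannot contain the input. This recursion is in the spirit of Ehrenfeucht and Haussler (1989), and the comparison of successive thresholds is inspired by Indyk (2001). We also use a known quantum query bound for decision trees, and a container decomposition in the style of Kleitman and Winston (1982).

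**Corollary 4 (The cost of smoothing).** *Fix $c$, $\mathsf L$, a non-integer $s>1$, $R\ge2\lfloor s\rfloor+1$, $p\ge1$ and a sufficiently small $\varepsilon>0$. Let $N^*(d)$ be the infimum of the $N_0$ such that (5) holds for all $N\ge N_0$, all $h\in\mathcal H_N$ and all $(s,R)$-separated distributions on at most $d^p$ points. Then*
$$\Omega\big(d^{1/(2\lfloor s\rfloor)}\big)\le\log N^*(d)\le O\big(d^{1/(2\lfloor s\rfloor)}\log^8d\big).$$

The upper bound is Theorem 3. For the lower bound, take $\varepsilon<g_0e_0$ and apply Theorem 2 to a minimizing sequence at $N=\exp(\alpha d^{1/(2k)})$.

## 6 COMPARISON WITH TRADES

Let $p(x)$ be the softmax of $h(x)$. The adversarial cross-entropy is $\sup_{x'\in B(x)}-\log p_y(x')$. The TRADES loss, in the form studied by Awasthi et al. (2023), is
$$-\log p_y(x)+\frac1\lambda\sup_{x'\in B(x)}\Big(-\sum_{y'}p_{y'}(x)\log p_{y'}(x')\Big).$$

**Theorem 5 (Positive result for TRADES).** *Fix $c$, $s>1$, $\pi$ and $\lambda>0$. There is $C$ such that, for all large $d$ and all $N\ge Cd\log d$, both TRADES and the adversarial cross-entropy are $\mathcal H_N$-consistent on $\mathcal D_\pi$.*

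The proof is in Appendix D. The comparison in Theorem 4 of Awasthi et al. (2023) can thus be reversed for the sum loss, with a superpolynomial gap in norm.

The reason is that the softmax saturates. Clipping the scores has the same effect. The hypothesis with coordinates $A\min\{1,h^\circ_y\}$ has zero oscillation on every ball and smooth loss $(c-1)\Phi(A)$. On these distributions, a second hidden layer of $2c$ neurons therefore removes the obstacle.

## 7 CONCLUSION

Replacing robustness by small oscillation can raise the norm that a shallow network needs from linear to stretched-exponential in the dimension. For bounded distributions with polynomial support, we determined the exponent at every non-integer separation $s>1$. At an integer $s\ge2$, our bounds leave it between $1/(2s)$ and $1/(2s-2)$.

The lower bound is asymptotic, and concerns the sum loss on unnormalized scores of norm-bounded shallow networks. It does not cover the one-sided binary and max losses, softmax outputs, or the deep networks used in the PSAL experiments. It does show that a consistency guarantee for PSAL needs an assumption beyond symmetry, local $\rho$-consistency and realizability.

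## A PROOF OF THEOREM 1

### A.1 Fourier Expansion

A real function has *spectral mass* at most $S$ on a set if it equals $c_0+\sum_\omega c_\omega e^{i\omega\cdot x}$ there, with $c_0\in\mathbb R$ and $\sum_\omega|c_\omega|\le S$. This property is preserved by linear substitutions, by fixing variables and by averaging over variables.

**Lemma 6.** *A shallow network of path norm $N$ has spectral mass at most $2rN$ on $[-r,r]^d$.*

*Proof.* Consider a neuron with weight $w\ne0$ and let $A=r\|w\|_1$. As a function of $w\cdot x\in[-A,A]$, it extends by reflection to a $1$-Lipschitz function of period $4A$. By Parseval's identity, its Fourier coefficients satisfy $\sum_j(\pi j/2A)^2|c_j|^2\le1$. Cauchy–Schwarz gives $\sum_{j\ne0}|c_j|\le2A/\sqrt3$. Sum over the neurons. ∎

### A.2 One Level of the Tree

We use Markov's polynomial inequality: a polynomial of degree $n$ bounded in absolute value by $1$ on an interval of length $l$ has derivative at most $2n^2/l$ in absolute value there.

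**Lemma 7.** *For every integer $a\ge2$ and $\delta\in(0,1)$, there is $C$ with the following property. Let $F\colon\{0,1,a\}^t\to\mathbb R$ have spectral mass at most $S$, where $S\ge2$ and $t\ge C\log^2S$. Let $J$ be a closed interval of length at most $1$ that contains $F(\xi)$ whenever some $\xi_i=a$. Then the mean of $F$ on $\{0,1\}^t$ is within $\delta$ of $J$.*

*Proof.* Translate $F$ and $J$ so that $c_0=0$. Then $|F|\le S$. Write $[j]$ for the unit mass at $j$, and let $b_\theta=(1-\theta)[0]+\theta[1]$. Define
$$D(\theta)=\operatorname{dist}\Big(\int F\,db_\theta^{\otimes t},\,J\Big)\le2S.$$
We must show that $D(1/2)\le\delta$.

Let $\theta_0$ maximize $D(\theta)(a-\theta)^{-t/2}$ on $[0,1/2]$, and put $D_0=D(\theta_0)$. Then
$$D(\theta)\le D_0\Big(\frac{a-\theta}{a-\theta_0}\Big)^{t/2}\qquad(0\le\theta\le1/2).\tag{6}$$
If $\theta_0<1/4$, this gives $D(1/2)\le2Se^{-t/(8a)}\le\delta$ for large $C$. Assume now that $\theta_0\ge1/4$. Since $D(1/2)\le D_0$, it suffices to bound $D_0$.

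Define the polynomial
$$P(p)=\int F\,d(b_{\theta_0}+p\sigma)^{\otimes t},\qquad\sigma=[a]-a[1]+(a-1)[0],$$
and let $p_0=1/(8a^2)$.

*Complex parameters.* For $|\zeta|=1$,
$$|1-\theta_0+\theta_0\zeta|=\sqrt{1-\theta_0(1-\theta_0)|\zeta-1|^2}\le1-\tfrac3{32}|\zeta-1|^2,$$
$$|\zeta^a-a\zeta+a-1|=\Big|(\zeta-1)\sum_{j=0}^{a-1}(\zeta^j-1)\Big|\le\tfrac{a^2}2|\zeta-1|^2.$$
Thus the Fourier transform of $b_{\theta_0}+p\sigma$ has modulus at most $1$ for all complex $|p|\le p_0$. Integrating the expansion of $F$ term by term gives $|P|\le S$ on this disc.

*Real parameters.* For $0\le p\le p_0$,
$$b_{\theta_0}+p\sigma=(1-p)b_\theta+p[a],\qquad\theta=\frac{\theta_0-ap}{1-p}\in[0,1/2],$$
and $a-\theta=(a-\theta_0)/(1-p)$. Condition on whether some coordinate equals $a$. Convexity of the distance to $J$, together with (6), gives
$$\operatorname{dist}(P(p),J)\le(1-p)^tD(\theta)\le(1-p)^{t/2}D_0.$$
Hence $P$ stays within $1/2+D_0$ of the midpoint of $J$ on $[0,p_0]$. Moreover, $\operatorname{dist}(P(0),J)=D_0$. So, for $t\ge2/p_0$,
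$$|P(1/t)-P(0)|\ge(1-e^{-1/2})D_0\ge D_0/3.$$

*Comparison.* Let $n=\lceil\log_2(12S/\delta)\rceil$. By Cauchy's estimates, the degree-$n$ Taylor polynomial of $P$ at zero has error at most $S2^{-n}\le\delta/12$ on $[0,p_0/2]$. On that interval it stays within $1+D_0$ of the midpoint of $J$. Markov's inequality yields
$$\frac{D_0}3\le\frac{4n^2(1+D_0)}{p_0t}+\frac\delta{12}.$$
For large $C$, we have $t\ge48n^2/(p_0\delta)$. Then $(4-\delta)D_0\le2\delta$, so $D_0\le\delta$. ∎

### A.3 The Whole Tree

Give each non-root node $w$ of the $c$ trees a variable $\xi_w\in\{0,1,a\}$. Define $x(\xi)\in[0,2k]^d$ by
$$x(\xi)_l=\beta\sum_{w\text{ on the path to }l}\xi_w,$$
where the path includes $l$ and excludes the root. Unused coordinates are zero. Let $X=x(\xi)$ for independent uniform $\xi_w\in\{0,1\}$.

Call an assignment *compatible* with a node $u$ if:

- the nodes on the path to $u$ have value $a$;
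- their siblings have any values in $\{0,1,a\}$;
- all other nodes have values in $\{0,1\}$.

If $u$ is a leaf and $\xi$ is compatible with $u$, then
$$x(\xi)\in B(z_u).\tag{7}$$
Indeed, coordinate $u$ equals $\beta ak$. A leaf whose deepest common ancestor with $u$ has depth $j<k$ has coordinate in $[\beta aj,\beta(aj+a+k)]=[\beta aj,\beta aj+2]$. Coordinates of other trees lie in $[0,\beta k]\subset[\beta k-2,\beta k]$.

**Lemma 8.** *Fix $\varepsilon,\tau,M>0$. There is $\alpha>0$ such that the following holds for large $d$. If a shallow network $f$ has path norm $N\le\exp(\alpha d^{1/(2k)})$, then at most an $\varepsilon$ fraction of the leaves $u$ of each tree satisfy both*
$$\max_{B(z_u)}f-\min_{B(z_u)}f\le M\qquad\text{and}\qquad\min_{B(z_u)}f>\mathbb Ef(X)+\tau.$$

*Proof.* Fix a tree and mark its leaves that satisfy both conditions. Mark an internal node if at least $\varepsilon m/k$ of its children are marked. By induction, at most a fraction $j\varepsilon/k$ of the leaves below an unmarked node of height $j$ are marked. It therefore suffices to show that the root is unmarked.

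Let $F$ be $f(x(\xi))$ averaged uniformly over $\{0,1\}$-values on the other trees. By Lemma 6, its spectral mass is at most $4kN$.

For a node $u$, take an assignment compatible with $u$, and average $F$ uniformly over $\{0,1\}$-values on the strict descendants of $u$. Let $I(u)$ be the convex hull of all numbers obtained in this way. For the root, $I(u)=\{\mathbb Ef(X)\}$. We claim that every marked node $u$ of height $j$ satisfies
$$|I(u)|\le4^jM,\qquad\min I(u)>\mathbb Ef(X)+\tau-j\tau/k.\tag{8}$$
The second inequality is impossible at the root, so the claim proves the lemma.

For leaves, (8) follows from (7). Let $u$ be marked, of height $j\ge1$, and fix an assignment compatible with $u$. Reassign arbitrary values in $\{0,1,a\}$ to the children of $u$, and average over all deeper descendants. If a child $w$ has value $a$, every assignment in this average is compatible with $w$, so the average lies in $I(w)$.

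Giving all children the value $a$ shows that the intervals $I(w)$ share a point. Their union $J$ over the marked children is thus an interval of length at most $M_j=2\cdot4^{j-1}M$.

Now keep the variables of the marked children free, and average over all other strict descendants of $u$. The resulting function has $t\ge\varepsilon m/k$ variables, and lies in $J$ whenever one of them equals $a$. Divide it by $M_j$ and apply Lemma 7 with
$$S=\max\{2,2kN/M\},\qquad\delta=\min\{1/2,\tau/(k4^kM)\}.$$
The condition $t\ge C\log^2S$ holds for small $\alpha$ and large $d$. The compatible assignment was arbitrary, so all of $I(u)$ lies within $\delta M_j\le\min\{4^{j-1}M,\tau/k\}$ of $J$. This proves (8). ∎

*Proof of Theorem 1.* Let $v=\mathbb Eh(X)$. Choose a finite set $E$ of unit vectors in $\mathbb R^{c-1}$ that contains the coordinate vectors and satisfies $\max_{e\in E}e\cdot w\ge(1-\eta)\|w\|_2$ for all $w$. Here $\eta>0$ is small enough that $(o+\tau/2)/(1-\eta)\le o+\tau$ for all $o\in[0,M]$.

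For each $y$ and $e\in E$, the network $e\cdot\Delta_y(h)$ has path norm at most $2cN$. Its range on $B(z)$ has length at most $2\operatorname{osc}_h(z,y)$. Apply Lemma 8 with parameters $\varepsilon/|E|$, $\tau/2$ and $2M$, decreasing $\alpha$ to absorb the factor $2c$. Outside an $\varepsilon$ fraction of class $y$, every $z$ with $\operatorname{osc}_h(z,y)\le M$ satisfies
$$\min_{x\in B(z)}e\cdot\Delta_y(h(x))\le e\cdot\Delta_y(v)+\tau/2\qquad\text{for all }e\in E.$$
The coordinate vectors give (3). The same inequality gives $e\cdot\Delta_y(h(z)-v)\le\operatorname{osc}_h(z,y)+\tau/2$ for all $e\in E$, which implies (4). ∎

## B PROOF OF THEOREM 2

### B.1 A Finite-Dimensional Problem

For $w\in\mathbb R^{c-1}$ and $v\in\mathbb R^c$, define
$$g(w)=\min_{u\in\mathbb R^{c-1}}\Big\{\sum_j\Phi(u_j)+\nu\|u-w\|_2^q\Big\},\qquad G(v)=\sum_y\pi_y\,g(\Delta_y(v)).$$
The minimum exists by coercivity. We have $\inf g=0$, and $g(w)\ge g_0$ whenever some $w_j\le0$. Let $G^*=\inf G$.

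Call $\pi$ *decisive* if there is $\kappa\in(0,1]$ such that $G(v)\ge G^*+\kappa$ whenever the two largest coordinates of $v$ differ by at most $\kappa$.

**Lemma 9.** *A decisive positive prior always exists. In case (a) of Theorem 2, every positive prior with distinct entries is decisive. In case (b), every positive prior is decisive.*

*Proof. General case.* Choose $t_0>0$ with $\Phi(t_0)>0$, and let $g_1=\min\{\Phi(t_0),\nu(t_0/2)^q\}$. If the two largest coordinates of $v$ differ by at most $t_0/2$, then some coordinate of $\Delta_1(v)$ is at most $t_0/2$. Hence $G(v)\ge\pi_1g_1$.

Choose $A$ with $(c-1)\Phi(A)\le g_1/8$. If $\pi_1\ge1/2$ is close enough to $1$, then $G(A,0,\dots,0)\le g_1/4$. Such a prior is decisive with $\kappa=\min\{1,t_0/2,g_1/4\}$.

*Case (a).* The function $g$ is convex, symmetric and non-increasing in each coordinate. It is also differentiable. Indeed, if $u$ attains the minimum at $w_0$, then
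$$w\mapsto\sum_j\Phi(u_j+w_j-w_{0,j})+\nu\|u-w_0\|_2^q$$
is a differentiable majorant of the convex function $g$ that touches it at $w_0$.

Since $\Phi(-\infty)=+\infty$, we have $g(w)\to\infty$ as $\min_jw_j\to-\infty$. Thus $G$ is coercive modulo constant vectors. By compactness, it suffices to show that no minimizer of $G$ has a tie for its largest coordinate.

Suppose that a minimizer has such a tie, say $v_1=v_2$. Let $D$ be the sum of the partial derivatives of $g$ at $\Delta_1(v)$. Let $D'$ be the partial derivative there in the coordinate comparing labels $1$ and $2$. By symmetry,
$$0=\partial_1G(v)-\partial_2G(v)=(\pi_1-\pi_2)(D+D').$$
All partial derivatives of $g$ are non-positive, so they all vanish at $\Delta_1(v)$. Convexity gives $g(\Delta_1(v))=\inf g=0$. This contradicts $g(\Delta_1(v))\ge g_0$.

*Case (b).* The function $\sum_j\Phi_\rho(w_j)$ is $\nu$-Lipschitz, so it equals $g(w)$. Each pair of labels contributes
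$$\pi_i\Phi_\rho(v_i-v_j)+\pi_j\Phi_\rho(v_j-v_i)\ge\min\{\pi_i,\pi_j\}\big(1+\Phi_\rho(|v_i-v_j|)\big)$$
to $G$. Ordering $v$ as $\pi$, with gaps $\rho$, shows that $G^*=\sum_{i<j}\min\{\pi_i,\pi_j\}$. A gap of at most $\rho/2$ adds at least $\min_y\pi_y/2$. ∎

### B.2 Reduction to the Finite-Dimensional Problem

Fix a decisive prior, with constant $\kappa$, and let $\eta=\kappa/4$. By (2), $\mathcal R^*_{\ell_\gamma,\mathcal H_N}=0$ for $N\ge d$.

*Upper bound on the optimal smooth risk.* Let $\chi$ equal $0$ up to $\beta a(k-1)+2$, equal $1$ from $\beta ak+1$ on, and be linear in between. This is possible because $\beta a>1$. Define
$$b_y(x)=\sum_{l\text{ in tree }y}\chi(x_l).$$
On $B(z_u)$, only coordinate $u$ can exceed $\beta a(k-1)+2$. If $u$ has label $y$, then $b_y(z_u)=1$. On that ball, $0\le b_y\le1$ and all other $b_{y'}$ vanish.

Choose $v^*$ with $G(v^*)\le G^*+\kappa/4$. Choose $u^{(y)}\in\mathbb R^c$ such that $\Delta_y(u^{(y)})$ attains the minimum defining $g(\Delta_y(v^*))$. The hypothesis
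$$v^*+\sum_y(u^{(y)}-v^*)\,b_y$$
has path norm at most $Cd$ and smooth risk at most $G(v^*)$. For $N\ge Cd$, every $h$ with excess smooth risk at most $\eta$ therefore satisfies
$$\mathcal R_{\mathsf L}(h)\le G^*+\kappa/2.\tag{9}$$

*Consequences of (9).* Choose any $\varepsilon'\in(0,1)$ small enough that $(1-\varepsilon')(G^*+\kappa)\ge G^*+3\kappa/4$. Then choose $M$, and afterwards $\tau\in(0,\kappa]$, such that
$$\frac{G^*+1}{\nu M^q\min_y\pi_y}\le\frac{\varepsilon'}2,\qquad\nu\big((M+\tau)^q-M^q\big)\le\frac\kappa8.$$
By (9), at most an $\varepsilon'/2$ fraction of each class has oscillation above $M$. Apply Theorem 1 with parameters $\varepsilon'/2$, $\tau$ and $M$. At least a $1-\varepsilon'$ fraction of each class then has oscillation at most $M$ and satisfies (3) and (4).

At these points, (4) gives $\mathsf L(h,z,y)\ge g(\Delta_y(v))-\kappa/8$. Since $\mathsf L$ and $g$ are non-negative,
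$$\mathcal R_{\mathsf L}(h)\ge(1-\varepsilon')G(v)-\kappa/8.$$
If the two largest coordinates of $v$ differed by at most $\kappa$, the right side would be at least $G^*+5\kappa/8$, contradicting (9). They therefore differ by more than $\kappa\ge\tau$. By (3), these points have negative robust margin in every class except one. Hence
$$\mathcal R_{\ell_\gamma}(h)\ge(1-\varepsilon')\big(1-\max_y\pi_y\big).$$
This is a positive constant. In cases (a) and (b), Lemma 9 allows $\pi$ arbitrarily close to uniform. Taking $\varepsilon'$ small gives $e_0=1-1/c-\varepsilon$. ∎

## C PROOF OF THEOREM 3

Auxiliary notation in this appendix is independent of Section 3. The main step is the following approximation result.

**Proposition 10.** *Let $s>k\ge1$, with $k$ an integer, and let $\delta\in(0,1/2)$. Consider $n\ge2$ points of $[-R,R]^d$ with labels in $\{0,1\}$, where points with different labels are at distance at least $2s$. Put $\Lambda=\log(nd/\delta)$. There is a shallow network of path norm $\exp(O(d^{1/(2k)}\Lambda^8))$ that is within $\delta$ of the label of $z$ throughout $B(z)$, for every point $z$.*

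To deduce Theorem 3, apply the proposition to the indicator of each class $y$, obtaining networks $f_y$. Set $h_y=2Af_y$. If $\delta\le1/4$, all clean margins are at least $A$, and all oscillations are at most $8A\delta\sqrt c$. Taking $\delta$ to be a small constant multiple of $\varepsilon/A$ gives $\mathsf L\le\varepsilon$ at every support point. Inequality (5) then follows from (1).

### C.1 Reduction to Subcubes

Let $\tau=2(s-k)/(k+1)$. Fix a $C^\infty$ function $\chi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

A *test* $t$ consists of a coordinate $l$, a sign $\sigma$ and an offset $\theta\in\tau\mathbb Z$ with $|\theta|\le R+1+\tau$. There are $T=O(d)$ tests. Each has $k$ *ramps*
$$r_{t,j}(x)=\chi\Big(\frac{\sigma x_l-\theta-(j-1)(2+\tau)}\tau\Big),\qquad1\le j\le k.$$
A *literal* is a ramp $r$ or its complement $1-r$. A literal is *on* at $z$ if it equals $1$ throughout $B(z)$, and *off* at $z$ if it equals $0$ throughout $B(z)$. Two properties hold.

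**(P1)** For all $t$, $z$ and $i<j$, either $r_{t,i}$ is on at $z$ or $r_{t,j}$ is off at $z$.

**(P2)** If $z$ has label $1$ and $z'$ has label $0$, some test has $r_{t,k}$ on at $z$ and $r_{t,1}$ off at $z'$.

Property (P1) holds because the transition intervals of the ramps are at distance at least $2$. For (P2), choose $l$ and $\sigma$ with $\sigma(z_l-z'_l)\ge2s$, and take $\theta\in[\sigma z'_l+1,\sigma z'_l+1+\tau)$. The last transition ends before $\sigma z'_l+2k-1+(k+1)\tau\le\sigma z_l-1$.

Now treat the ramps as $kT$ Boolean variables. Let $\Gamma(z)$ be the subcube that fixes the ramps on at $z$ to $1$, and those off at $z$ to $0$. We seek a polynomial close to the label of $z$ on each $\Gamma(z)$.

Call a set $Y$ of points *mixed* if it contains both labels. For such a set, let $\mu_Y$ give mass $1/2$ to each label, uniformly within the label. Let $\Pi(Y)\le n^2$ be the product of the two label counts. By the arithmetic–geometric mean inequality,
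$$\text{removing $\mu_Y$-mass $b$ multiplies $\Pi$ by at most }(1-b)^2\le e^{-2b}.\tag{10}$$

Set $m=(2^{k+4}kT)^{1/k}$. A ramp is *balanced* for $Y$ if $\mu_Y(\text{on})\,\mu_Y(\text{off})\ge1/m$.

For $\eta\in(0,1/2)$, a *$(Q,\eta)$-splitting* of $Y$ is a finite family of polynomials $\varphi_a$ and subsets $Y_a\subseteq Y$ such that:

- $\sum_a\varphi_a=1$ and $\sum_a|\varphi_a|\le Q$ on the whole Boolean cube;
- $\sum_{a:z\notin Y_a}|\varphi_a|\le\eta$ on $\Gamma(z)$, for every $z\in Y$.

### C.2 Balanced Ramps

We use Theorem 1.6 of Cornelissen et al. (2022), which builds on Beigi and Taghavi (2020). Give the edges of a Boolean decision tree positive weights $W_e$. Suppose that, along every root-to-leaf path, the sum of $1/W_e$ is at most $U$ and the sum of the weights of the sibling edges is at most $V$. Then a quantum algorithm with $O(\sqrt{UV})$ queries outputs the leaf reached, with probability at least $2/3$.

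We also use that the output probabilities of a quantum algorithm with $t$ queries are polynomials of degree at most $2t$ (Beals et al., 2001).

**Lemma 11.** *Every mixed $Y$ has a $(1,\eta)$-splitting of degree $O(\sqrt m\log n\log(1/\eta))$ in which each $Y_a$ is unmixed or has no balanced ramp.*

*Proof.* Build a decision tree as follows. While the current set is mixed and has a balanced ramp, query that ramp. On answer $1$, discard the points at which it is off. On answer $0$, discard those at which it is on. A queried ramp is never balanced again.

For an edge $e$, let $b_e$ be the mass discarded, under the measure of the current set. Sibling edges $e,e'$ satisfy $b_eb_{e'}\ge1/m$. Every internal node has $\Pi\ge1$. By (10), the sum of $b_e$ along a path is thus at most $1+\log n$, where the $1$ accounts for the last edge.

With $W_e=1/b_e$, we may take $U=1+\log n$ and $V=mU$. Repeat the quantum algorithm $O(\log(1/\eta))$ times and take a plurality vote, reducing its error to $\eta$. Let $\varphi_a$ be the probability of outputting leaf $a$, and $Y_a$ the set remaining there. On inputs from $\Gamma(z)$, the decision tree never discards $z$. This gives the required splitting. ∎

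### C.3 Rare Literals

Fix a mixed $Y$ and write $\mu=\mu_Y$. A literal is *rare* if it is off on a set of $\mu$-mass at least $1/2$.

**Lemma 12.** *If $Y$ has no balanced ramp, there are a set $I$ of rare literals and a set $K\subseteq Y$ with $\mu(K)=\Omega(1/\Lambda)$ such that, at each $z\in K$, some literal of $I$ is on and at most $8m$ literals of $I$ are not off.*

*Proof.* Given non-negative weights on the rare literals, let $a(z)$ be the weight of those on at $z$, and $b(z)$ the weight of those not off at $z$. Call $z$ *light* if $a(z)>0$ and $b(z)\le ma(z)$. We claim that some weights in $\{0\}\cup[1/(2n),1]$ make the light points have mass at least $1/(4k)$.

Suppose not. We construct sets $Y=Y^0\supseteq\dots\supseteq Y^{k-1}$. Let $\mathrm{on}_g(r)$ and $\mathrm{off}_g(r)$ be the $\mu$-masses of the points of $Y^g$ at which $r$ is on and off, respectively. Define
$$E_g=\sum_t\sum_{j-i=g}\mathrm{on}_g(r_{t,j})\,\mathrm{off}_g(r_{t,i}).$$
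No ramp is balanced, so $E_0\le kT/m$.

Given $Y^g$, consider each triple $(t,i,j)$ with $j-i=g+1$. By (P1), at least one of $r_{t,j}$ and $1-r_{t,i}$ is rare. If $r_{t,j}$ is rare, give it weight $\mathrm{off}_g(r_{t,i})$. Otherwise give $1-r_{t,i}$ weight $\mathrm{on}_g(r_{t,j})$. Each literal receives at most one weight, and the remaining literals get weight zero.

Obtain $Y^{g+1}$ by removing the light points from $Y^g$. Then
$$E_{g+1}\le\sum_{z\in Y^{g+1}}\mu(z)a(z)\le\frac1m\sum_{z\in Y^g}\mu(z)b(z)\le\frac{2E_g}m.$$
The last step uses (P1). If $r_{t,j}$ is not off, then $r_{t,j-1}$ is on. If $r_{t,i}$ is not on, then $r_{t,i+1}$ is off. Each term of $E_g$ is used at most twice.

It follows that $E_{k-1}\le2^{k-1}kT/m^k=1/32$. But less than $1/4$ of the mass has been removed, so each label retains mass at least $1/4$. Property (P2) gives $E_{k-1}\ge1/16$. This contradiction proves the claim.

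Fix weights as in the claim. Light points have $1/(2n)\le a(z)\le2kT$. For some $a_0$, those with $a_0\le a(z)<2a_0$ therefore have mass $\Omega(1/\Lambda)$. Put each literal of weight $w$ in $I$ independently with probability $\min\{1,w/a_0\}$.

For each of these points, the probability that no selected literal is on is at most $1/e$. The expected number of selected literals that are not off is at most $2m$, so this number exceeds $8m$ with probability at most $1/4$. Both requirements thus hold with probability greater than $1/3$. Averaging gives $I$ and $K$. ∎

The next lemma approximates the indicator of the zero vector on sparse inputs. It also bounds the polynomial on all other inputs, which the recursion will need.

**Lemma 13.** *Let $\mathcal A$ be a non-empty family of at most $n$ subsets of a non-empty set $I$, each of size at most $b$, where $b\ge1$. Put $Q_0=(|I|+1)^{\log_2n}$. There is a polynomial $P$ on $\{0,1\}^I$ of degree $O(\sqrt{b\log n}\,\log(Q_0/\eta))$ such that $P(0)=1$, $|P|\le Q_0$ everywhere, and $|P(w)|\le\eta$ for every $w\ne0$ supported in a member of $\mathcal A$.*

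*Proof.* Let $L=\lfloor\log_2|\mathcal A|\rfloor$. We first construct an identity
$$\prod_{i\in I}(1-w_i)=\sum_{(S,C)}(-1)^{|S|}\prod_{i\in S}w_i\prod_{i\in C}(1-w_i),\tag{11}$$
valid for all $w$ supported in a member of $\mathcal A$. It will have at most $(|I|+1)^L$ terms, with $|S|\le L$ and $|C|\le2b(L+1)$.

Let $H$ be the set of elements that lie in more than half of the members. Then $|H|\le2b$. Order $I$ and telescope:
$$\prod_{i\in I}(1-w_i)=\prod_{i\in H}(1-w_i)\Big[1-\sum_{i\notin H}w_i\prod_{j\notin H,\,j<i}(1-w_j)\Big].$$
Drop the terms for which no member contains $i$. If $L=0$, this removes the whole sum. In a remaining term, $w_i=1$ forces the support of $w$ into a member containing $i$. At most half of the members contain $i$. Expand the inner product by induction, using these members restricted to $\{j\notin H:j<i\}$. This gives (11) with the stated bounds.

Let $b'=2b(L+1)$. A rescaled Chebyshev polynomial $p$ of degree $O(\sqrt{b'}\log(Q_0/\eta))$ satisfies $p(0)=1$ and $|p|\le\eta/Q_0$ on $[1,b']$. In (11), replace each product over $C$ by $p(\sum_{i\in C}w_i)$. On the Boolean cube, each term remains bounded by $1$ and changes by at most $\eta/Q_0$. No term changes at $w=0$. The resulting polynomial has the stated properties. ∎

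**Lemma 14.** *A mixed $Y$ with no balanced ramp has a $(Q,\eta)$-splitting of degree $O(\sqrt{m\Lambda}\log(Q/\eta))$ in which each $Y_a$ omits $\mu_Y$-mass $\Omega(1/\Lambda)$. Here $Q=\exp(O(\Lambda^2))$ does not depend on $\eta$ or $Y$.*

*Proof.* Take $I$ and $K$ from Lemma 12. Apply Lemma 13 to the sets of literals of $I$ that are not off at $z$, for $z\in K$. Write $w_1,\dots,w_{|I|}$ for the values of the literals. Define $\varphi_0=P(w)$ and $Y_0=Y\setminus K$. For $i\ge1$, define
$$\varphi_i=P(w_1,\dots,w_{i-1},0,\dots,0)-P(w_1,\dots,w_i,0,\dots,0),$$
and let $Y_i$ be the points of $Y$ at which literal $i$ is not off.

These polynomials sum to $P(0)=1$, and their absolute values sum to at most $(2|I|+1)Q_0$. If $i\ge1$ and $z\in Y\setminus Y_i$, then $\varphi_i$ vanishes on $\Gamma(z)$. If $z\in K$, then $|\varphi_0|\le\eta$ on $\Gamma(z)$. Finally, $Y_0$ omits $K$, and every other $Y_i$ omits mass at least $1/2$ because literal $i$ is rare. ∎

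### C.4 Proof of Proposition 10

*Construction of the polynomial.* Starting from all $n$ points, apply Lemmas 11 and 14 alternately, stopping at unmixed sets. By (10), each application of Lemma 14 multiplies $\Pi$ by at most $e^{-\Omega(1/\Lambda)}$. The recursion thus has depth at most $D=O(\Lambda^2)$, independently of $\eta$.

For an unmixed set, let $F_Y$ be its label, or $0$ if the set is empty. Otherwise let $F_Y=\sum_a\varphi_aF_{Y_a}$. With at most $j$ levels remaining, we have $|F_Y|\le Q^j$ on the cube. Moreover, $F_Y$ is within $2j\eta Q^j$ of the label of $z$ on $\Gamma(z)$, for each $z\in Y$. This follows by induction, since the terms with $z\in Y_a$ contribute error at most $2(j-1)\eta Q^j$, and the others at most $\eta(Q^{j-1}+1)$.

Take $\eta=\delta/(4DQ^D)$, so that $\log(1/\eta)=O(\Lambda^4)$. The polynomial $F$ at the top of the recursion has error at most $\delta/2$. It is bounded by $Q^D=\exp(O(\Lambda^4))$ on the cube, and has degree at most $D_1=O(\sqrt m\,\Lambda^7)$.

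Replace $F$ by the multilinear polynomial with the same values on the cube. For $x\in B(z)$, the number $F(r(x))$ is the mean of $F$ under a product distribution supported on $\Gamma(z)$. It is therefore within $\delta/2$ of the label of $z$. By Möbius inversion, the absolute values of the coefficients of $F$ sum to at most $(2kT+2)^{D_1}Q^D$.

*Conversion to a network.* We use Fourier expansions, following Barron (1993). Define the weighted mass of a series $\sum_\omega c_\omega e^{i\omega\cdot x}$ as $\sum_\omega(1+\|\omega\|_1)^2|c_\omega|$. This quantity is subadditive and submultiplicative.

On $[-R-1,R+1]^d$, each ramp agrees with a smooth periodic function of one coordinate. These functions come from a finite list independent of $d$, so they have weighted mass $O(1)$. Hence $F(r(x))$ has an expansion on this cube of weighted mass
$$\exp\big(O(D_1\Lambda+\Lambda^4)\big)=\exp\big(O(d^{1/(2k)}\Lambda^8)\big).$$

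Take its real part and truncate it with uniform error at most $\delta/4$. Each remaining term is a multiple of $\cos(\omega\cdot x+\phi)$, where $|\omega\cdot x|\le(R+1)\|\omega\|_1$. Any piecewise linear interpolant of this cosine has initial slope at most $1$ in absolute value, and total slope variation at most $2(R+1)\|\omega\|_1$. It is thus a shallow network of path norm $O((1+\|\omega\|_1)^2)$, however fine the interpolation. Interpolating with total error at most $\delta/4$ completes the proof. ∎

## D PROOF OF THEOREM 5

If $\ell_\gamma(h,x,y)=1$, some $x'\in B(x)$ has $p_y(x')\le1/2$. The adversarial cross-entropy is then at least $\log2$. The TRADES loss is at least $-\log p_y(x)+p_y(x)(\log2)/\lambda$. Both losses therefore dominate $g_2\ell_\gamma$, where $g_2=\min\{1,1/(2\lambda)\}\log2$.

Consider $Ah^\circ\in\mathcal H_{Ad}$. On a ball of class $y$, its score for $y$ lies in $[A,(2k+2)Ad]$, and its other scores vanish. On that ball, for $y'\ne y$,
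$$-\log p_y\le ce^{-A},\qquad p_{y'}\le e^{-A},\qquad-\log p_{y'}\le(2k+2)Ad+\log c.$$
Both losses are thus $O(e^{-A}(1+Ad))$.

Every support point has probability at least $p_{\min}=\min_y\pi_y/d$. Taking $A=C\log d$ with $C$ large makes both optimal risks smaller than $g_2p_{\min}/2$. Along any minimizing sequence, the robust error is then eventually smaller than $p_{\min}$, and hence zero. ∎
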